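# LOSS OF DIMENSION UNDER SIMULATION NOISE IN MODEL REFERENCE ADAPTIVE SEARCH WITHOUT MIXING OR ELITE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Model Reference Adaptive Search (SMRAS) fits a sampling distribution to importance-weighted noisy evaluations, but its convergence theorem requires a fixed density to be mixed in. We ask what a fitted normal distribution does on its own. We switch off mixing and elite selection, and take additive normal noise, exponential weights, geometrically growing sample sizes, and linearly growing numbers of observations. The parameters combine into one index $a$, which we assume to be less than one. There are universal constants $1/2<a_1<a_2<\cdots<1$ with the following property. Suppose the objective is smooth and strongly concave on $\Re^n$, and exactly $d$ of $a_1,\dots,a_n$ lie below $a$, none being equal to it. Then, with probability one, exactly $n-d$ eigenvalues of the covariance matrix decay exponentially, and the mean converges to the maximizer of the objective on a random $d$-dimensional affine subspace. This limit is the optimum if $d=n$, and almost surely is not if $d<n$. The failure for $a<a_n$ extends to smooth multi-extremal objectives that decay quadratically from their maximum.

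**Keywords:** stochastic optimization, model-based search, premature convergence, Lyapunov exponents.

## 1. Introduction

In many optimization problems the objective function is available only through simulation. Model-based methods treat such problems by drawing candidate solutions from a parameterized distribution and refitting that distribution to the candidates that appear best. Examples are the cross-entropy method [13], Model Reference Adaptive Search [5], and model-based annealing random search [7]. For continuous problems the distribution is usually normal, and its covariance matrix determines the directions in which the search can still move.

The SMRAS method of Hu, Fu and Marcus [6] adapts this approach to noisy evaluations and converges to the global optimum with probability one (w.p.1). That theorem requires a fixed proportion of the candidates to be drawn from the initial density, and the allocation rules given for it take exponentially many observations per candidate. It therefore does not tell us whether the fitted model can itself conduct the search, or how noise affects it.

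Other analyses also tend to avoid degeneration of the covariance matrix. In [1] the covariance follows a prescribed schedule, and in [9] the mean is shown to converge under an assumption that limits anisotropy. Variance collapse is known to result from truncation selection on a slope [4] and from repeated fitting to samples of fixed size [16]. A stall caused by elitism is studied through a moment closure in [17]. The mechanism in this paper is different: it is driven by evaluation noise, and it persists with exponentially large samples.

We study the normal update of SMRAS without mixing or elite selection, under additive normal noise. The number of observations grows linearly, a rate that [6] suggests for the early phase of a search. We work in the range where a few candidates carry most of the weight. For smooth strongly concave objectives, we show that the method loses its search directions one at a time as the noise increases, at noise levels that do not depend on the objective. Between these levels, it optimizes exactly in the directions that remain. The first loss marks a sharp threshold for convergence to the optimum. To our knowledge, this cascade has not been identified before for a model-based method.

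Several tools are borrowed. The limiting weights are the Poisson–Dirichlet weights [12] of Derrida's random energy model [3], in Ruelle's formulation [15]. The computation of Lyapunov exponents from minors of rotation-invariant matrices is due to Newman [11]. The scalar recursions that arise are of the type studied by Kesten [8].

Section 2 describes the method and defines the critical values. Section 3 contains the convergence analysis, Section 4 gives two examples, and Section 5 lists some open cases.

## 2. The Method and Its Critical Values

We wish to maximize a function $J$ on $\Re^n$ with maximizer $x^*$. Each observation at $x$ equals $J(x)$ plus an independent $N(0,\sigma^2)$ error, where $\sigma>0$.

**2.1. Algorithm Description.** Fix $r>0$, $\alpha>1$, a mean $\mu_0$ and a covariance matrix $\Sigma_0\succ0$. Let $f_k$ be the $N(\mu_k,\Sigma_k)$ density. Iteration $k$ has three steps.

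1. **Sampling:** Draw $X_1,\dots,X_{N_k}$ independently from $f_k$.
2. **Evaluation:** Let $\bar{\mathcal J}_k(X_i)$ be the average of $M_k$ observations at $X_i$.
3. **Updating:** With weights $w_i\propto e^{rk\bar{\mathcal J}_k(X_i)}/f_k(X_i)$ summing to one, set
$$\mu_{k+1}=\sum_i w_iX_i,\qquad \Sigma_{k+1}=\sum_i w_i(X_i-\mu_{k+1})(X_i-\mu_{k+1})^T .$$

This is the unsmoothed update of [6, Section 4.1], with performance function $S(z)=e^{rz}$, mixing coefficient $\lambda=0$, and threshold increment $\varepsilon=\infty$. The last choice makes the elite filter identically one and increases the sample size by the factor $\alpha$ at each iteration after the first.

**Assumption L.** *The sequences $N_k\ge n+1$ and $M_k\geq 1$ are deterministic, $k^{-1}\ln N_k\to\ln\alpha$, $M_k/k\to m>0$, and*
$$a:=\frac{\sqrt{2m\ln\alpha}}{r\sigma}<1 .$$

Since $N_k\ge n+1$, every $\Sigma_k$ is positive definite w.p.1.

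**2.2. The Critical Values.** Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $Z_{ij}$ be independent standard normal variables, independent of the $\tau_i$. For $0<a<1$, put $p_i=\tau_i^{-1/a}/\sum_l\tau_l^{-1/a}$ and
$$V_j=\min_{c\in\Re^j}\sum_{i}p_i\Big(Z_{ij}-c_0-\sum_{l=1}^{j-1}c_lZ_{il}\Big)^2,\qquad L_j(a)=\mathbb E\ln\frac{V_j}{1-a}. \tag{1}$$

Write $Z_i=(Z_{i1},\dots,Z_{in})$ and $G=\sum_ip_i(1,Z_i)(1,Z_i)^T$. The lower right $n\times n$ block of $G^{-1}$ is $W^{-1}$, where $W$ is the covariance matrix of the measure $\sum_ip_i\delta_{Z_i}$. The law of $W$ is invariant under orthogonal conjugation, and its leading minors are $V_1\cdots V_j$. By Jacobi's identity,
$$\text{the principal minor of }W^{-1}\text{ on the last }q\text{ coordinates is }(V_{n-q+1}\cdots V_n)^{-1}. \tag{2}$$

**LEMMA 2.1.** *Each $L_j$ is finite, continuous and strictly increasing on $(0,1)$, and has a unique zero $a_j$. Moreover $L_{j+1}<L_j$, and*
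$$\tfrac12<a_1<a_2<\cdots<1,\qquad 1-a_j\sim\frac{\ln\ln j}{\ln j}.$$

*Proof.* By Chernoff bounds, $\Theta=\sup_i\max(\tau_i/i,\,i/\tau_i)$ has an integrable logarithm. Replacing $\tau_i$ by $i$ changes $V_j$ by a factor of at most $\Theta^{2/a}$. After this replacement, $p_{j+1}\chi^2_1\le V_j\le\sum_ip_iZ_{ij}^2$, where the chi-square variable is the unweighted residual sum of squares of the first $j+1$ points.

Thus $|\ln V_j|$ has an integrable bound, locally uniformly in $a$. The same bound holds if the weights are truncated after more than $j$ terms and renormalized. Since $V_j$ is a ratio of Gram determinants, dominated convergence gives continuity and lets us pass from truncated to full weights.

For finitely many fixed weights, the expectation of $\ln V_j$ over the $Z_{il}$ is a symmetric concave function of the weights. It is therefore Schur-concave [10]. If $a'<a$, the weights for $a'$ majorize those for $a$, because both sequences and their ratio decrease in $i$. Hence $\mathbb E\ln V_j$ is nondecreasing in $a$. It follows that $L_j$ is strictly increasing and tends to infinity as $a\uparrow1$.

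Deleting the $j$th regressor from $V_{j+1}$ increases it strictly w.p.1 and produces a variable distributed as $V_j$. So $L_{j+1}<L_j$. The classical identity $\mathbb E\sum_ip_i^2=1-a$ [12] gives $\mathbb EV_1=a$, and $L_1(1/2)<0$ by Jensen's inequality. This proves everything except the asymptotics.

Let $a\ge1/2$, $\epsilon=1/a-1$ and $j\ge6$. Replacing $\tau_i$ by $i$ changes $L_j$ by $O(1)$ and makes $\sum_{i\ge l}p_i\asymp l^{-\epsilon}$, uniformly in $a$ and $l$.

For an upper bound, take $c_0=0$ and let $c$ be the minimum-norm vector that fits the first $l=\lfloor j/3\rfloor$ points exactly. Then $\mathbb E|c|^2=l/(j-l-2)\le1$, so $\mathbb EV_j\le2\sum_{i>l}p_i$.

For a lower bound, minimize separately on consecutive blocks of $2j$ points. This gives $V_j\ge\sum_{l\ge1}p_{2jl}\chi^2_{j,l}$, with chi-square variables having $j$ degrees of freedom. Concavity of the logarithm yields $\mathbb E\ln V_j\ge\ln\sum_{i\ge2j}p_i-O(1)$.

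Hence $L_j(a)=\ln(1/\epsilon)-\epsilon\ln j+O(1)$. At $a=a_j$, the number $x=\epsilon\ln j$ satisfies $x+\ln x=\ln\ln j+O(1)$, which gives the claim. □

## 3. Convergence Analysis

We assume L and A1 throughout, and A2 only where stated.

**Assumptions:**

**A1.** *$J$ has a bounded, uniformly continuous Hessian, and $J(x)\le J(x^*)-c|x-x^*|^2$ for all $x$ and some $c>0$.*

**A2.** *$\nabla^2J(x)\preceq-cI$ for all $x$ and some $c>0$.*

We write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation given the history before iteration $k$. Positive constants $c,C$ may change from line to line, and in pathwise arguments they may depend on the path.

Put $\beta=rk$, $b=\beta\sigma/\sqrt{M_k}$ and $R=\sqrt{2\ln N_k}$. Then $b^2\asymp R^2\asymp k$ and $R/b\to a$. Write $x=\mu_k+\Sigma_k^{1/2}u$ and $F_k(u)=\beta(J(x)-J(\mu_k))$. The candidates and their standardized errors form independent standard normal vectors $(u_i,\zeta_i)\in\Re^{n+1}$, and
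$$w_i\propto e^{\ell(u_i,\zeta_i)},\qquad \ell(u,\zeta)=F_k(u)+\tfrac12|u|^2+b\zeta .$$

Let $P_k=\Sigma_k^{-1}$ and $\|v\|_k^2=v^TP_kv$. We encode the state in the quadratic form
$$Q_k(x_0,x)=x_0^2+\|x-x_0\mu_k\|_k^2\qquad\text{on }\Re\times\Re^n .$$
Let $\delta_k$ be the least number such that $e^{-\delta_k}Q_k\le Q_{k+1}\le e^{\delta_k}Q_k$.

For a small fixed $c_0>0$, let $\mathcal D$ be the set of $\mu$ such that every $x$ with $J(x)\ge J(\mu)$ satisfies
$$J(x')\le J(x)+\nabla J(x)^T(x'-x)-c_0|x'-x|^2\quad\text{for all }x'. \tag{3}$$
Under A2, $\mathcal D=\Re^n$. Under A1, $\mathcal D$ is a neighborhood of $x^*$. Indeed, for $x$ close to $x^*$, inequality (3) follows from local strong concavity when $x'$ is near $x^*$, and from quadratic decay otherwise.

**DEFINITION 1.** *Let $\eta_k^*=\sup_uF_k(u)/(k+|u|^2)$. Given a deterministic sequence $\eta_k\to0$, iteration $k$ is called* calm *if $\mu_k\in\mathcal D$, $\Sigma_k\preceq kI$ and $\eta_k^*\le\eta_k$.*

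We first find the limit law of a calm iteration, and then bound the effect of the other iterations under A2. These estimates determine the eigenvalues of $\Sigma_k$, and from them the limit of $\mu_k$.

**LEMMA 3.1.** *For large $k$, each calm state determines a number $s_k$, a point $\bar x_k$ and a matrix $\tilde P_k$ for which the following hold, uniformly over calm states.*

*(i) $s_k\to a$, $\|\bar x_k-\mu_k\|_k^2=o(k)$, and $(1-s_k)P_k\preceq\tilde P_k\preceq(1-s_k)(P_k+CkI)$.*

*(ii) There is a random matrix $G_k$, whose conditional law converges to that of $G$, such that*
$$Q_{k+1}(x_0,x)=\omega^TG_k^{-1}\omega,\qquad\omega=\big(x_0,\ \tilde P_k^{1/2}(x-x_0\bar x_k)\big).$$

*(iii) $\Xi_k=\max(\|G_k\|,\|G_k^{-1}\|)$ satisfies $\mathbb P_k(\Xi_k>x)\le Cx^{-c}$ for $1\le x\le e^b$.*

*(iv) $\mathbb P_k\big(Q_{k+1}(1,z)\ge k\ln k\big)\ge1/k$ for every $z\in\Re^n$.*

*Proof.* For $s\in[a/2,(1+a)/2]$, let $\bar x$ minimize
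$$\Phi_s(x)=\tfrac12(1-s)\|x-\mu_k\|_k^2-s\beta J(x),$$
and let $\bar u$ be its $u$-coordinate. Comparison with $x=\mu_k$ gives
$$\frac{1-s}{2s}|\bar u|^2\le F_k(\bar u)\le\eta_k(k+|\bar u|^2).$$
Thus $|\bar u|^2=o(k)$ and $J(\bar x)\ge J(\mu_k)$. By (3), the minimizer is unique, and hence continuous in $s$.

Put $\tilde P=\nabla^2\Phi_s(\bar x)$, which satisfies the matrix inequalities in (i). Change variables to $y=\tilde P^{1/2}(x-\bar x)$, and define
$$U(y)=\Phi_s(x)-\Phi_s(\bar x),\qquad\Delta(y)=\ell(u,0)-\ell(\bar u,0).$$
By (3) and A1, $c|y|^2\le U(y)\le C|y|^2$. Since $|x-\bar x|\le C|y|/\sqrt k$, we also have $U(y)\to|y|^2/2$ locally uniformly. The first-order condition gives $\nabla_u\ell(\bar u,0)=\bar u/s$. Therefore $|\Delta(y)|\le C(|\bar u||y|+|y|^2)$, which is $o(b)$ for bounded $y$.

Set $t=\ell(u,\zeta)-\ell(\bar u,0)-sb^2$, so that $\zeta=sb+(t-\Delta(y))/b$. Then $N_k$ times the joint density of $(y,t)$ equals $\nu(s)I_k(y,t)$, where
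$$I_k(y,t)=\exp\Big(-U(y)-st-\frac{(t-\Delta(y))^2}{2b^2}\Big),\qquad
\nu(s)=\frac{N_k\,e^{-s^2b^2/2-|\bar u|^2/2}}{b\sqrt{(2\pi)^{n+1}\det(\Sigma_k\tilde P)}} .$$
Since $c\le\det(\Sigma_k\tilde P)\le Ck^{2n}$, we have $\ln\nu(s)=(a^2-s^2)b^2/2+o(k)$ uniformly in $s$. We may therefore take $s=s_k$ to be the smallest root of $\nu(s)=1$, and $s_k\to a$. This proves (i).

We will use three properties of the intensity $I_k$:

- It is at most $e^{-c|y|^2-st}$.
- It converges pointwise to $e^{-|y|^2/2-at}$.
- It is at least $ce^{-st}$ for bounded $y$ and $|t|\le b$.

Let $T=\sum_ie^{t_i}(1,y_i)(1,y_i)^T$ and $G_k=T/\sum_ie^{t_i}$. Block inversion gives the identity in (ii). For symmetric $B$,
$$\mathbb E_ke^{\mathrm i\operatorname{tr}(BT)}=\Big(1+\frac1{N_k}\int\big(\exp\{\mathrm i\,e^t(1,y)^TB(1,y)\}-1\big)I_k\,dy\,dt\Big)^{N_k}.$$
The integrand is dominated by $C(1+|y|^2)e^{-c|y|^2-c|t|}$. So $T$ converges in law to the corresponding sum over a Poisson process of intensity $e^{-|y|^2/2-at}$. In that process the $e^{t_i}$ are a constant multiple of the $\tau_i^{-1/a}$, and the $y_i$ are independent standard normal marks. This proves (ii).

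For (iii), note that $\Xi_k\le\|T\|\|T^{-1}\|$ and
$$\mathbb P_k(\operatorname{tr}T>x)\le\int\min\{1,e^t(1+|y|^2)/x\}\,I_k\,dy\,dt\le Cx^{-s}. \tag{4}$$
Fix small balls around the $n+1$ vertices of a simplex, and let $1\le h\le b$. Except with probability $C\exp(-ce^{sh})$, each ball contains some $y_i$ with $t_i\ge-h$. In that case $T\succeq ce^{-h}I$. Together with (4), this proves (iii).

For (iv), choose a unit ball in $\{|y|\le3\}$ at distance at least one from the $y$-coordinate of $z$, and let $e^h=k\ln^2k$. Consider the event that $y_i$ lies in this ball, $t_i\in[h,h+1]$, and the other candidates contribute at most $C_1$ to $\operatorname{tr}T$. These events are disjoint for different $i$. By (4), for large fixed $C_1$ their total probability is at least $ce^{-sh}\ge1/k$. On each of them, the weighted mean square distance to $y_i$ is at most $Ce^{-h}$. Hence $Q_{k+1}(1,z)\ge ce^h\ge k\ln k$. □

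By (iii) and the Borel–Cantelli lemma, w.p.1 we have $\Xi_k\le k^C$ at all large calm iterations. By (i) and (ii), $\delta_k=O(\ln k)$ at those iterations.

When taking conditional expectations below, we replace $G_k$ by $I$ if $\Xi_k>e^b$. This affects only finitely many iterations w.p.1, and it makes a fixed positive moment of $\Xi_k$ uniformly bounded. Consequently, expectations of logarithms and of small powers converge along with the laws in (ii).

**LEMMA 3.2.** *Suppose A2 holds. Then w.p.1, $|\mu_k|^2+\operatorname{tr}\Sigma_k=O(\ln^2k)$ and $\delta_k=O(\ln^3k)$. Moreover, for all large $k$ and all $x$ with $\|x-\mu_k\|_k\le R/2$,*
$$J(\mu_{k+1})-c\operatorname{tr}\Sigma_{k+1}\ \ge\ J(x)-\frac Ck\big(\|x-\mu_k\|_k^2+\ln k\big). \tag{5}$$

*Proof.* Each exceptional event below has conditional probability $O(k^{-2})$, so it may be ignored for large $k$.

All the $(u_i,\zeta_i)$ lie in the centered ball $\mathcal B$ of radius $R_+=(R^2+C\ln k)^{1/2}<b$. For a continuous function $\phi$ determined by the history,
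$$\mathbb E_k\sum_{(u_i,\zeta_i)\in\mathcal B}e^{\phi(u_i)+b\zeta_i}\le\int_{\mathcal B}\exp\big(\phi(u)+b\zeta+\tfrac12(R_+^2-|u|^2-\zeta^2)\big)\,du\,d\zeta .$$
The integrand increases in $\zeta$ on $\mathcal B$, so it is largest on the boundary. By Markov's inequality,
$$\ln\sum_ie^{\phi(u_i)+b\zeta_i}\le\max_{\mathcal B}(\phi(u)+b\zeta)+C\ln k. \tag{6}$$
For $\phi=|u|^2/2$, the maximum is $bR_+\le bR+C\ln k$.

Next fix $u_0$ with $|u_0|\le R/2$, and put $\zeta_0=(R^2-|u_0|^2-C_1\ln k)^{1/2}$. For large $C_1$, the region
$$|u-u_0|\le1/k,\qquad\nabla F_k(u_0)^T(u-u_0)\ge0,\qquad0\le\zeta-\zeta_0\le1/k$$
contains at least $k$ candidates in expectation, so we may assume it contains one. At that candidate,
$$\ell\ge F_k(u_0)+bR-C\big(|u_0|^2+\ln k+k^{-1}\operatorname{tr}\Sigma_k\big).$$
Choosing $u_0$ to maximize the right side gives a candidate that satisfies this bound for every admissible $u_0$.

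Strong concavity and Jensen's inequality give
$$\beta\big(J(\mu_{k+1})-c\operatorname{tr}\Sigma_{k+1}-J(\mu_k)\big)\ge\sum_iw_iF_k(u_i)\ge\ln\sum_ie^{\ell(u_i,\zeta_i)}-\ln\sum_ie^{|u_i|^2/2+b\zeta_i}.$$
This proves (5) with an additional term $-Ck^{-2}\operatorname{tr}\Sigma_k$ on the right. Taking $x=\mu_k$ shows that $J(\mu_k)-c\operatorname{tr}\Sigma_k$ decreases by at most $C\ln k/k$ per iteration. Hence $|\mu_k|^2+\operatorname{tr}\Sigma_k=O(\ln^2k)$, and the additional term can be absorbed.

It remains to bound $\delta_k$. The Lipschitz constant of $\ell$ on $\mathcal B$ is now polynomial in $k$, so $\ell$ varies by at most one over distances $\rho=k^{-C_2}$, for some $C_2\geq 1$. Let $v$ maximize $\ell$ on $\mathcal B$, and put $t=C_3\ln k/k$. Since $F_k$ is concave, $F_k(0)=0$ and $F_k\le Ck\ln^2k$,
$$\ell((1-t)v)\ge\ell(v)-C\ln^3k .$$

For large $C_3$, each ball of radius $c\rho$ within distance $\rho$ of $(1-t)v$ contains at least $k$ candidates in expectation. We thus find $n+1$ candidates whose $u$-coordinates are close to the vertices of a regular simplex of size comparable to $\rho$. By (6) with $\phi=F_k+|u|^2/2$, each has weight at least $e^{-C\ln^3k}$. Hence $\Sigma_{k+1}\succeq e^{-C\ln^3k}\Sigma_k$. We also have $\Sigma_{k+1}\preceq R_+^2\Sigma_k$ and $\|\mu_{k+1}-\mu_k\|_k\le R_+$. These three bounds give $\delta_k=O(\ln^3k)$. □

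We use the following deterministic part of the multiplicative ergodic theorem [14, Proposition 1.3]. Let $B_k$ be square matrices with $\limsup k^{-1}\ln\|B_k\|\le0$. Suppose each singular value of $B_k\cdots B_1$ has a limiting exponential growth rate. Then the vectors $v$ with $|B_k\cdots B_1v|\le e^{o(k)}$ form a subspace whose dimension is the number of nonpositive rates.

Let $\Omega^\circ$ be the event that $|\mu_k|\le k$ and $\Sigma_k\preceq kI$ for all large $k$, and
$$\sum_{j\le k,\ j\text{ not calm}}(1+\delta_j)=o(k^{2/3}). \tag{7}$$

**PROPOSITION 3.1.** *Let $d=\#\{j\le n:L_j(a)\ge0\}$. W.p.1 on $\Omega^\circ$, the $j$th largest eigenvalue $\lambda_j(\Sigma_k)$ satisfies*
$$\lim_{k\to\infty}k^{-1}\ln\lambda_j(\Sigma_k)=\min\{0,L_j(a)\},\qquad j=1,\dots,n. \tag{8}$$
*Furthermore, $\mathcal A=\{x:\|x-\mu_k\|_k\le e^{o(k)}\}$ is an affine subspace of dimension $d$, and $\operatorname{dist}(\mu_k,\mathcal A)\to0$ exponentially fast.*

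*Proof.* For $K\subseteq\{1,\dots,n\}$ with $|K|=q$, let $\pi_K(k)$ be the principal minor of $P_k$ on $K$, with $\pi_\emptyset=1$.

At a calm iteration, $P_{k+1}=\tilde P_k^{1/2}W_k^{-1}\tilde P_k^{1/2}$, where $W_k^{-1}$ is the lower right block of $G_k^{-1}$. Let the columns of $O$ be an orthonormal basis of $\tilde P_k^{1/2}\Re^K$, determined by the history. Then $\pi_K(k+1)$ is the $K$-minor of $\tilde P_k$ multiplied by $\det(O^TW_k^{-1}O)$. Put
$$\xi_K(k)=q\ln(1-s_k)+\ln\det(O^TW_k^{-1}O).$$
At the other iterations put $\xi_K(k)=\ln(\pi_K(k+1)/\pi_K(k))$, which has absolute value at most $n\delta_k$. By Lemma 3.1(i), in both cases
$$e^{\xi_K(k)}\pi_K(k)\le\pi_K(k+1)\le e^{\xi_K(k)}\Big(\pi_K(k)+Ck^n\sum_{K'\subsetneq K}\pi_{K'}(k)\Big). \tag{9}$$

At calm iterations, $\xi_K(k)$ has bounded conditional variance. By (2) and rotation invariance, its conditional mean tends to $\Gamma_q=-\sum_{j=n-q+1}^nL_j(a)$. The martingale strong law and (7) give $k^{-1}\sum_{j<k}\xi_K(j)\to\Gamma_q$.

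Let $\gamma_q=\max_{0\le l\le q}\Gamma_l$, where $\Gamma_0=0$. Since $P_k\succeq I/k$, we have $\pi_K\ge k^{-n}\pi_{K'}$ for $K'\subseteq K$. With the first inequality in (9), this gives $\liminf k^{-1}\ln\pi_K(k)\ge\gamma_q$. Iterating the second inequality and using induction on $q$,
$$\pi_K(k)\le\sum_{j\le k}\exp\big(\gamma_{q-1}j+\Gamma_q(k-j)+o(k)\big)\le e^{\gamma_qk+o(k)} .$$
The product of the $q$ largest eigenvalues of $P_k$ is comparable to $\sum_{|K|=q}\pi_K(k)$. Since $L_j$ decreases in $j$, we have $\gamma_q=\sum_{j=n-q+1}^n\max\{0,-L_j(a)\}$. This proves (8).

Because $|\mu_k|\le k$, the eigenvalues of $Q_k$ are, up to polynomial factors, those of $P_k$ together with $1$. Apply the quoted result to $B_1=Q_1^{1/2}$ and $B_k=Q_k^{1/2}Q_{k-1}^{-1/2}$, noting that $\delta_k=o(k)$. It shows that $\mathcal V=\{v:Q_k(v)\le e^{o(k)}\}$ has dimension $d+1$. If $d=n$, we are done.

Otherwise, let $e$ be a unit vector orthogonal to $\mathcal V$. By the min-max principle, $Q_k$ takes an exponentially large value on the unit sphere of $\mathcal V\oplus\Re e$, while it is subexponential on that of $\mathcal V$. So $Q_k(e)$ is exponentially large, uniformly in $e$. The triangle inequality gives
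$$Q_k(v)^{1/2}\ge e^{ck}\operatorname{dist}(v,\mathcal V)-e^{o(k)}|v|\quad\text{for all }v. \tag{10}$$
Since $Q_k(1,\mu_k)=1$, the vector $(1,\mu_k)$ is exponentially close to $\mathcal V$. Hence $\mathcal A=\{x:(1,x)\in\mathcal V\}$ is nonempty, has dimension $d$, and is exponentially close to $\mu_k$. □

**PROPOSITION 3.2.** *Suppose $a<a_n$, and let $z$ be an interior point of $\mathcal D$. Then the event $\{\mu_k\to z,\ \Sigma_k\to0,\ \eta_k^*\to0\}$ has probability zero.*

*Proof.* Suppose not. By Egorov's theorem, we can choose $\eta_k\to0$ so that, with positive probability, this event occurs and all large iterations are calm. On these paths $\Omega^\circ$ holds, and Proposition 3.1 gives $z\in\mathcal A$. Thus $Y_k=Q_k(1,z)$ is subexponential. We show that, on the contrary, $Y_k$ grows exponentially on almost every path whose large iterations are calm.

Consider a calm iteration with $Y_k\ge k$, and let $\omega=(1,\tilde P_k^{1/2}(z-\bar x_k))$. By Lemma 3.1(i), $|\omega|^2\ge(1-a-o(1))Y_k$. In particular, the first coordinate of $\omega/|\omega|$ tends to zero. By Lemma 3.1(ii) and (2), $Y_{k+1}/|\omega|^2$ converges in law to $1/V_n$.

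Since $L_n(a)<0$, we have $\mathbb E(V_n/(1-a))^\theta<1$ for small $\theta>0$. So there is $\kappa>0$ such that, at all large iterations of this kind,
$$\mathbb E_k\big[Y_{k+1}^{-\theta};\ \Xi_k\le e^b\big]\le e^{-\kappa\theta}Y_k^{-\theta}. \tag{11}$$

Fix a large $l$, and let $\tau$ be the first $k\ge l$ with $Y_k\ge\frac12k\ln k$. By Lemma 3.1(iv) and the conditional Borel–Cantelli lemma, $\tau<\infty$ w.p.1 on the paths considered.

Follow the process $(e^{\kappa(k-\tau)}Y_\tau/Y_k)^\theta$ from time $\tau$. Send it to zero at the first iteration that is not calm or has $\Xi_k>e^b$, and stop it when $Y_k<k$. By (11), it is a nonnegative supermartingale starting at one. It therefore exceeds $(\ln l)^{\theta/2}$ with probability at most $(\ln l)^{-\theta/2}$.

If the process neither exceeds this level nor is sent to zero, then $Y_k\ge\tau e^{\kappa(k-\tau)}\ge k$ up to and including the stopping time. So it is never stopped, and $Y_k$ grows exponentially. Letting $l\to\infty$ completes the proof. □

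We can now prove the main results.

**THEOREM 1.** *Suppose L, A1 and A2 hold for the algorithm of Section 2.1. Then (8) holds w.p.1. Suppose also that $a\notin\{a_1,\dots,a_n\}$, and let $d=\#\{j\le n:a_j<a\}$. Then there is a random affine subspace $\mathcal A$ of dimension $d$ such that, w.p.1,*
$$\mu_k\to x_{\mathcal A}:=\arg\max_{x\in\mathcal A}J(x)\qquad\text{and}\qquad\Sigma_k\to0 .$$
*If $a>a_n$, then $x_{\mathcal A}=x^*$. If $a<a_n$, the law of $x_{\mathcal A}$ has no atoms, so $x_{\mathcal A}\ne x^*$ w.p.1.*

*Proof.* **Step 1: Almost all iterations are calm.** Suppose $F_k(u)>\eta(k+|u|^2)$ for some $u$ and some $\eta\in(0,1]$. Put $u_0=c_1\eta\min\{1,\sqrt k/|u|\}\,u$. Concavity gives $F_k(u_0)\ge c_1\eta^2k$, while $|u_0|^2\le c_1^2\eta^2k$. For small $c_1$, inequality (5) therefore shows that
$$\eta_k^*>\eta\quad\Longrightarrow\quad J(\mu_{k+1})\ge J(\mu_k)+c\eta^2-C\ln k/k. \tag{12}$$

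Take $\eta_k=k^{-1/4}$. By (5), the total decrease of $J(\mu_j)$ up to time $k$ is $O(\ln^2k)$. Since $J$ is bounded above, only $O(k^{1/2}\ln^2k)$ of the first $k$ iterations fail to be calm. By Lemma 3.2, $\Omega^\circ$ has probability one. Proposition 3.1 now gives (8) and the subspace $\mathcal A$. If $d=0$, it also gives the convergence of $\mu_k$, so in Steps 2 and 3 we assume $d\ge1$.

**Step 2: The model is often wide along $\mathcal A$.** Choose $K$ with $|K|=n-d$ such that $\Re^K$ is complementary to the direction space of $\mathcal A$. There are finitely many choices of $K$, so the martingale estimate below holds for all of them simultaneously.

For $i\notin K$, let $v_i$ be the direction vector of $\mathcal A$ that lies in $e_i+\Re^K$, where $e_i$ is the $i$th coordinate vector. Let $v_i(k)$ minimize $\|\cdot\|_k$ on $e_i+\Re^K$, and put
$$h_i(k)=\|v_i(k)\|_k^2=\pi_{K\cup\{i\}}(k)/\pi_K(k).$$
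The difference $v_i(k)-v_i$ lies in $\Re^K$ and has subexponential $\|\cdot\|_k$-norm. By (10), it tends to zero exponentially fast. (It is zero if $d=n$.)

At a calm iteration, Lemma 3.1 gives
$$h_i(k+1)\le\psi_i(k)\big(h_i(k)+Ck|v_i(k)|^2\big),\qquad\psi_i(k)=e^{\xi_{K\cup\{i\}}(k)-\xi_K(k)} .$$
By (2), $\psi_i(k)$ converges in law to $(1-a)/V_d$. Since $L_d(a)>0$, there are small $\theta,\kappa>0$ with $\mathbb E_k\psi_i(k)^\theta\le e^{-2\kappa}$ for large $k$. Thus $H_k=\sum_ih_i(k)^\theta$ satisfies
$$H_{k+1}\le e^{\chi_k}(H_k+C_1k^\theta), \tag{13}$$
where $e^{\chi_k}$ is an average of the $\psi_i(k)^\theta$ with weights determined by the history. In particular, $\mathbb E_k\chi_k\le-2\kappa$, and $\chi_k$ has bounded conditional variance.

At the other iterations, (13) holds with $\chi_k=\theta\delta_k$. The martingale strong law and (7) give, uniformly in $j<k$,
$$\sum_{l=j}^{k-1}\chi_l\le-2\kappa(k-j)+o(k^{2/3}).$$

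Choose $C_2\ge1$ with $\ln(1+C_1/C_2)\le\kappa$, and call $j$ a *return time* if $H_j\le C_2j^\theta$. If $(j,k]$ contains no return time, then (13) gives
$$0\le\ln H_k\le\ln(H_j+C_1j^\theta)-\kappa(k-j)+o(k^{2/3}).$$
Hence there are infinitely many return times, and their gaps up to time $k$ are $o(k^{2/3})$.

**Step 3: The mean converges.** Let $\mu_j'$ be the orthogonal projection of $\mu_j$ on $\mathcal A$, and put $D_j=J(x_{\mathcal A})-J(\mu_j')$. Then
$$c|x_{\mathcal A}-\mu_j'|^2\le D_j=O(\ln^2j).$$
By (5), $D_{j+1}\le D_j+C\ln j/j$ for all large $j$.

At a return time $j$, write $x_{\mathcal A}-\mu_j'=\sum_iz_iv_i$. Take $t=(\ln j)^{-2}$ and $x=\mu_j+t\sum_iz_iv_i(j)$. Then $\|x-\mu_j\|_j^2\le Ct^2jD_j=o(j)$, and $x$ is exponentially close to $(1-t)\mu_j'+tx_{\mathcal A}$. Concavity and (5) give
$$D_{j+1}\le(1-t+Ct^2)D_j+C\ln j/j .$$

For large $k$, the interval $[k-k^{3/4},k)$ contains at least $k^{1/12}$ return times. Therefore
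$$D_k\le C\ln^2k\,\exp\Big(-\frac{k^{1/12}}{2\ln^2k}\Big)+Ck^{-1/4}\ln k\to0,$$
and $\mu_k\to x_{\mathcal A}$.

**Step 4: The remaining claims.** Since $J(\mu_k)$ converges, (5) gives $\Sigma_k\to0$ and (12) gives $\eta_k^*\to0$. If $a>a_n$, then $\mathcal A=\Re^n$. If $a<a_n$, Proposition 3.2 shows that $\mathbb P(x_{\mathcal A}=z)=0$ for every $z$. □

The failure below $a_n$ does not require concavity.

**THEOREM 2.** *Suppose L and A1 hold for the algorithm of Section 2.1, and $a<a_n$. Then $\mathbb P(\mu_k\to x^*,\ \Sigma_k\to0)=0$.*

*Proof.* We have $0\le\eta_k^*\le r(J(x^*)-J(\mu_k))$, so $\eta_k^*\to0$ on this event. Apply Proposition 3.2 with $z=x^*$. □

**Remark 1:** The noise multiplies each weight by a factor proportional to $e^{b\zeta-b^2/2}$, a likelihood ratio with Kullback–Leibler divergence $b^2/2$. Accurate importance sampling with this ratio needs roughly $e^{b^2/2}$ samples [2]. Here $N_k=e^{(a^2+o(1))b^2/2}$. For $a_n<a<1$, Theorem 1 therefore gives convergence to the optimum with exponentially fewer candidates than that criterion suggests. By Lemma 2.1, the ratio of the two exponents at the threshold tends to one very slowly as $n$ grows.

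**Remark 2:** In the limit, and where curvature is negligible, one iteration multiplies the standardized covariance by $W/(1-a)$. The mean of this matrix is $aI/(1-a)$. An analysis of expectations would thus predict a single threshold at $a=1/2$. Lemma 2.1 shows that this prediction is too optimistic in every dimension.

## 4. Examples

**4.1. Quadratic Objectives.** Let $J(x)=-\frac12(x-x^*)^TH(x-x^*)$ with $H\succ0$, and put $m^*=r^2\sigma^2/(2\ln\alpha)$, so that $a^2=m/m^*$. Theorem 1 gives three kinds of behavior, with boundaries that do not depend on $H$.

| Observation rate $m$ | Limit of $\mu_k$, w.p.1 |
|---|---|
| $a_n^2m^*<m<m^*$ | $x^*$ |
| $a_d^2m^*<m<a_{d+1}^2m^*$, $1\le d<n$ | the $H$-orthogonal projection of $x^*$ on a random $d$-plane that misses $x^*$ |
| $0<m<a_1^2m^*$ | a random point other than $x^*$, reached exponentially fast |

**4.2. A Multi-Extremal Objective.** After a change of sign, the Griewank test function of [6] is
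$$J(x)=-\frac{|x|^2}{40}+\prod_{i=1}^n\cos\frac{x_i}{\sqrt i}-2 ,$$
which satisfies A1. The values $r=0.01$, $\sigma=10$ and $\alpha=1.04$ used there give $m^*\approx0.127$. Since $a_n>1/2$, Theorem 2 rules out convergence to the point mass at $x^*$ whenever $0<m\le0.03$. This is consistent with the experiments in [6], which use mixing, elite selection and geometrically growing $M_k$.

## 5. Conclusions and Future Research

We have described how the normal update of SMRAS behaves without mixing or elite selection, under additive normal noise with $a<1$. On smooth strongly concave problems, the number of surviving search directions is determined by the signs of the exponents $L_j(a)$. Away from their zeros, the method solves the problem restricted to those directions. The covariance tends to zero whether or not the limit is optimal, so a small covariance does not certify success.

We have not determined the limit of the mean when $a$ equals a critical value, and we have not treated $a\ge1$. It also remains to find how the critical values change under smoothed updating, a finite threshold increment, or noise whose variance depends on the solution. Finally, one may ask how small a vanishing mixing coefficient can be while still restoring the lost directions.

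## REFERENCES

[1] C. ANDRIEU, N. CHOPIN, E. FINCATO, AND M. GERBER, *Gradient-free optimization via integration*, arXiv:2408.00888, 2024.

[2] S. CHATTERJEE AND P. DIACONIS, *The sample size required in importance sampling*, Annals of Applied Probability, 28(2018), pp. 1099-1135.

[3] B. DERRIDA, *Random-energy model: an exactly solvable model of disordered systems*, Physical Review B, 24(1981), pp. 2613-2626.

[4] J. GRAHL, S. MINNER, AND F. ROTHLAUF, *Behaviour of UMDAc with truncation selection on monotonous functions*, Proceedings of the 2005 IEEE Congress on Evolutionary Computation.

[5] J. HU, M. C. FU, AND S. I. MARCUS, *A model reference adaptive search method for global optimization*, Operations Research, 55(2007), pp. 549-568.

[6] J. HU, M. C. FU, AND S. I. MARCUS, *A model reference adaptive search method for stochastic global optimization*, Communications in Information and Systems, 8(2008), pp. 245-276.

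[7] J. HU AND P. HU, *Annealing adaptive search, cross-entropy, and stochastic approximation in global optimization*, Naval Research Logistics, 58(2011), pp. 457-477.

[8] H. KESTEN, *Random difference equations and renewal theory for products of random matrices*, Acta Mathematica, 131(1973), pp. 207-248.

[9] R. KIMURA AND Y. AKIMOTO, *Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces*, arXiv:2606.17523, 2026.

[10] A. W. MARSHALL AND I. OLKIN, *Inequalities: Theory of Majorization and Its Applications.* Academic Press, New York, 1979.

[11] C. M. NEWMAN, *The distribution of Lyapunov exponents: exact results for random matrices*, Communications in Mathematical Physics, 103(1986), pp. 121-126.

[12] J. PITMAN AND M. YOR, *The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator*, Annals of Probability, 25(1997), pp. 855-900.

[13] R. Y. RUBINSTEIN AND D. P. KROESE, *The Cross-Entropy Method.* Springer, New York, 2004.

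[14] D. RUELLE, *Ergodic theory of differentiable dynamical systems*, Publications Mathématiques de l'IHÉS, 50(1979), pp. 27-58.

[15] D. RUELLE, *A mathematical reformulation of Derrida's REM and GREM*, Communications in Mathematical Physics, 108(1987), pp. 225-239.

[16] I. SHUMAILOV, Z. SHUMAYLOV, Y. ZHAO, N. PAPERNOT, R. ANDERSON, AND Y. GAL, *AI models collapse when trained on recursively generated data*, Nature, 631(2024), pp. 755-759.

[17] J. ZHANG, T. QIAN, AND W. YU, *ELOCK: elite locking in maximum-likelihood Gaussian estimation-of-distribution algorithms*, arXiv:2612.16647, 2026.
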